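# Many superimposed maps in a model of visual cortex: The limits of wire length minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chklovskii and Koulakov explained ocular dominance patterns by wire length minimization and proposed to include other cortical maps by adding classes of neurons. We determine how much wire can be saved in this extension of their continuous model, for equally numerous classes and a cortex of unrestricted size. Suppose that the wiring rule is the product of $m$ identical ocular dominance rules. When the ratio of same-value to other-value connections lies between $1/3$ and $3$, we prove that the minimal wire length grows as $e^{\gamma m+o(m)}$, and we give a formula for $\gamma$. This rate is at most half that of the *Salt and Pepper* layout. For other ratios we give bounds. The saving requires hub neurons: if all neurons have equally many outputs, the fraction of wire that any pattern can save is exponentially small in $m$. Finally, over arbitrary wiring rules on $K$ classes with a fixed number of inputs per neuron, the worst-case minimal wire length is of order $K^{3/14}$.

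## I. INTRODUCTION

A neuron in the primary visual area is selective for several features at once, such as eye of origin, orientation and direction of motion. The maps of these features share a single sheet of tissue.

Following Mitchison (1991), Chklovskii and Koulakov (1999, 2000) derived the ocular dominance (OD) map from wiring economy. In their model a neuron receives $N_s$ connections from its own class and $N_o$ from the other class. Comparing candidate phases, they found that *Stripes* or *Patches* use less wire than the unsegregated *Salt and Pepper* layout once $N_s$ and $N_o$ differ appreciably. They set other maps aside on the assumption that maps couple weakly. They also noted that more maps can be included by letting the class index take more values.

This raises two questions. Can every map collect its own saving? And how much wire can the best of all layouts save?

Later work widened the search over OD patterns by simulated annealing (Koulakov and Chklovskii, 2003) and treated other features (Koulakov and Chklovskii, 2001; Chklovskii and Koulakov, 2004). Swindale (2000) simulated many superimposed binary maps, with coverage as the criterion. Reichl et al. (2012) studied coupled maps using energies chosen by symmetry. We know of no earlier determination of the growth of minimal wire length with the number of maps.

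We give each neuron $m$ binary features, so that its class is a word $i\in\{0,1\}^m$. Let $N_s>N_o$ and set
$$\kappa=N_s/N_o,\qquad p=\kappa/(1+\kappa),\qquad q=1-p .$$
A neuron of class $i$ must take the fraction
$$N_{ik}=p^{\,m-|i-k|}\,q^{\,|i-k|}\tag{1}$$
of its inputs from class $k$, where $|i-k|$ is the Hamming distance. Each feature thus obeys the OD rule independently of the others. For $N_s<N_o$ our results hold with $\kappa=N_o/N_s$: in the proofs, measure distance from the complement of $i$ and complement all features at odd values of the index $t$. For $N_s=N_o$, *Salt and Pepper* is optimal.

Our lower bounds make no assumption on the shape or periodicity of the layout. They use change of measure and Gibbs' inequality, as in large deviation theory (Dembo and Zeitouni, 1998). Random walks and expanders are familiar obstructions to short embeddings (Ball, 1992; Linial et al., 1995). The difficulty here is that the rule fixes only inputs. A walk along connections can therefore reach neurons whose wires are very long, but which are too rare to affect the total.

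## II. RESULTS

We state the results first. Let $\mathcal L$ be the mean connection length, and let $W_m$ be its infimum under rule (1) over layouts with equally numerous classes. Let $\ell_0$ be the mean length when neurons connect to their nearest neighbors regardless of class. *Salt and Pepper* has
$$\mathcal L^{\rm SP}=\ell_0e^{m\gamma_{\rm SP}},\qquad \gamma_{\rm SP}=\log\left[\sqrt2\,(p^{3/2}+q^{3/2})\right].$$
Put $\tau=\kappa^{-3/2}$ and define
$$B(x,y)=p^{3/2}\left(1+\tau x+\frac{\tau+x}{\sqrt y}\right),\qquad
\gamma=\min\sum_{t\ge0}2^{-t-1}\log B(x_t,x_{t+1}),\tag{2}$$
where the minimum is over sequences with $x_0=0$ and $0<x_t\le1$ for $t\ge1$.

**Theorem 1.** Fix $\kappa>1$.

(a) $W_m\le4\ell_0e^{m\gamma}$ for every $m$, and $0<\gamma\le\gamma_{\rm SP}/2$.

(b) If $\kappa\le3$, then $\lim m^{-1}\log W_m=\gamma$.

(c) If $\kappa>3$, then $\liminf m^{-1}\log W_m\ge\gamma-4\cdot2^{-\sqrt\kappa/144}$. This error is $o(\gamma)$ as $\kappa\to\infty$.

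(d) If $\kappa\ge20$, then $\limsup m^{-1}\log W_m<\gamma$.

Part (d) shows that some restriction on $\kappa$ is necessary in (b).

**Theorem 2.** Fix $\kappa>1$, and put $\delta_*=\tau/(1+\tau)$ and $\alpha=e^{-m(q-\delta_*)^2/2}$. Take any layout with equally numerous classes and any wiring that obeys (1). If no neuron has more than $b$ times the mean number of outputs, then for every integer $T\ge1$
$$b^T(1+T\alpha)\,\mathcal L\ \ge\ (1-\alpha)\left[1-(p-q)^T\right]^m\mathcal L^{\rm SP}.\tag{3}$$

With $b=1$ and $T=m$, this says that *Salt and Pepper* is optimal up to an exponentially small fraction. With $T$ a large constant, it says that any rate below $\gamma_{\rm SP}$ requires exponentially large $b$.

**Theorem 3.** There is an absolute constant $C$ such that every rule $N_{ik}\ge0$, $\sum_kN_{ik}=1$, on $K$ equally numerous classes has a layout with $\mathcal L\le C\ell_0K^{3/14}$. For arbitrarily large $K$ there is a symmetric rule for which every layout has $\mathcal L\ge\ell_0K^{3/14}/C$.

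Section A defines the model and constructs the layout of Theorem 1(a). Section B proves the lower bounds of Theorem 1, and Section C proves Theorem 2. Section D proves Theorem 1(d) and Theorem 3.

### A. Continuous model

*The model.* We choose units in which the total density of neurons and the number of inputs per neuron are both one. We refer to a number of neurons in these units as a mass. The cortex is a square torus of any area $A$ large enough for the rule to be satisfied. A layout is a family of measurable densities $n_k(z)\ge0$ with $\sum_kn_k=1$.

Define
$$L_{ik}(z)=\min\left\{\int|z-z'|\,g(z')\,dz' :\ 0\le g\le n_k,\ \int g=N_{ik}\right\},$$
$$L_i=\sum_kL_{ik},\qquad \mathcal L=\frac1A\int\sum_in_iL_i\,dz .$$
The minimizing $g$ takes all neurons of class $k$ in a disc, so this is the functional of Chklovskii and Koulakov (1999). The function $L_{ik}$ is defined everywhere and has Lipschitz constant $N_{ik}$. Every layout has $\mathcal L\ge\ell_0=2/(3\sqrt\pi)$. In Theorem 2 a neuron may use any admissible $g$, and $\mathcal L$ is the resulting mean length.

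For constant densities on a large torus the discs have area $N_{ik}/n_k$, so
$$\mathcal L=\ell_0E(n),\qquad E(n)=\sum_{i,k}n_iN_{ik}^{3/2}n_k^{-1/2}.$$
Taking $n_k=2^{-m}$ gives $\mathcal L^{\rm SP}$.

*A hierarchy of mixtures.* We first find the minimizer in (2). Let $\phi(x)=(\tau+x)/(1+\tau x)$, which maps $[0,1]$ increasingly onto $[\tau,1]$. Consider the equations
$$x_0=0,\qquad x_t=\left[\phi(x_{t-1})\,\phi(\sqrt{x_{t+1}})\right]^{2/3}\quad(t\ge1).\tag{4}$$
Iterate the right-hand side starting from $(0,1,1,\dots)$. By monotonicity the iterates decrease, and each is nondecreasing in $t$. Their limit solves (4) and satisfies $\tau^{4/3}\le x_1\le x_2\le\dots\le1$. Since $\phi(x)>x$ for $x<1$, we have $x_t\to1$. We verify in Section B that this sequence attains the minimum in (2).

Put
$$\gamma_t=\sum_{j\ge0}2^{-j-1}\log B(x_{t+j},x_{t+j+1}),\qquad \lambda_t=4^{-t}e^{2m(\gamma-\gamma_t)} .$$
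Then $\gamma_0=\gamma$, the $\gamma_t$ are bounded, and $\log B(x_t,x_{t+1})=2\gamma_t-\gamma_{t+1}$. Form the mixture
$$n_k=\sum_{t\ge0}\lambda_tx_t^{|k|},\qquad 0^0=1,$$
and call its $t$-th term *level* $t$. Let each level take its inputs from the next. The sums over classes factor over the $m$ features, so
$$E(n)\le\sum_t\lambda_t\lambda_{t+1}^{-1/2}B(x_t,x_{t+1})^m=\sum_t2^{1-t}e^{m\gamma}=4e^{m\gamma}.\tag{5}$$
The total mass of $n$ is finite and at least $\lambda_0=1$. Since $E$ is homogeneous of degree $1/2$, normalizing $n$ cannot increase $E$.

Now divide the torus into $2^m$ equal strips, one for each class $j$, and fill strip $j$ with the normalized mixture $n_{k\oplus j}$. The classes are then equally numerous. All densities are bounded below, so the strip boundaries contribute nothing to $\mathcal L$ as $A\to\infty$. Hence $W_m\le4\ell_0e^{m\gamma}$.

Finally, the trial sequence $(0,q/p,1,1,\dots)$ gives exactly $\gamma_{\rm SP}/2$ in (2), so $\gamma\le\gamma_{\rm SP}/2$.

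### B. Lower bound for all layouts

*Following the inputs backwards.* Let $P(i,k)$ be $p$ for equal bits and $q$ for unequal bits. A *chain* will mean a Markov chain $\xi_t\in\{0,1\}$ with $\xi_0=0$ and positive, time-dependent transition probabilities $Q_t$. With $H$ denoting Shannon entropy, set
$$H_t=H(\xi_t),\qquad w_t=-\mathbb E\log P(\xi_t,\xi_{t+1}),\qquad D_t=\mathbb E\log\frac{Q_t(\xi_t,\xi_{t+1})}{P(\xi_t,\xi_{t+1})}\ge0 .$$

**Lemma.** Suppose that for infinitely many $m$ some layout has $\mathcal L\le e^{cm}$. For any chain define $a_0=0$, $\rho_0=c+D_0$ and
$$a_{t+1}=2\rho_t+w_t-H_{t+1},\qquad \rho_{t+1}=\max\{\rho_t,\ c+a_{t+1}+D_{t+1}\}.\tag{6}$$
Then $a_t\ge0$ for all $t$.

Informally, after $t$ steps we reach neurons that form a fraction at least $e^{-ma_t}$ of the cortex. This limits the length of their wires, and hence the distance $e^{m\rho_t}$ reached after the next step.

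*Proof.* For nonnegative random variables write $U\preceq u$ if $\Pr[U>e^{m(u+\varepsilon)}]\to0$ for every $\varepsilon>0$, along the given values of $m$. Exponents add under products, and a sum has the larger exponent.

Choose a random neuron, with uniform position $Z$ and class $X_0$. Independently, let $\Xi_t$ consist of $m$ independent copies of the chain, and set $X_t=X_0\oplus\Xi_t$. We construct points $Z_t$, depending only on $Z,X_0,\dots,X_t$, such that
$$|Z_t-Z|\preceq\rho_t,\qquad L_{X_t}(Z_t)\preceq c+a_t .$$
Markov's inequality gives this for $Z_0=Z$.

Suppose $Z_t$ is given. Write $i=X_t$ and $k=X_{t+1}$, and let $Q$ be the conditional probability of the class $k$ actually drawn. Given the past, $L_{ik}(Z_t)/Q$ has mean $L_i(Z_t)$. Markov's inequality therefore gives $L_{ik}(Z_t)/Q\preceq c+a_t$. By the law of large numbers, $Q/N_{ik}\preceq D_t$. Hence
$$l:=L_{ik}(Z_t)/N_{ik}\preceq c+a_t+D_t\le\rho_t .$$
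At least half of these connections have length at most $2l$. So the closed disc $\Omega$ about $Z$ of radius $|Z_t-Z|+2l\preceq\rho_t$ satisfies
$$M:=\int_\Omega n_k\ge N_{ik}/2,\qquad\text{whence}\qquad 1/M\preceq w_t .$$

Next let $\mu$ be the unconditional probability of the word $\Xi_{t+1}$ actually drawn, so that $\mu\preceq-H_{t+1}$. This word is independent of $(Z,X_0)$, and $Z$ is uniform. For a deterministic radius $R$ and functions $F_j\ge0$ it follows that
$$\mathbb E\left[\frac1\mu\int_{|z-Z|\le R}n_kF_k\right]\le\frac{\pi R^2}{A}\int\sum_jn_jF_j .$$
Take $R=e^{m(\rho_t+\varepsilon)}$, first with $F_j=1$ and then with $F_j=L_j$. Markov's inequality gives
$$M\preceq2\rho_t-H_{t+1},\qquad \int_\Omega n_kL_k\preceq c+2\rho_t-H_{t+1}.$$
Multiply both bounds by $1/M$. The first becomes $1\preceq a_{t+1}$, so $a_{t+1}\ge0$. The second shows that the lexicographically first minimizer $Z_{t+1}$ of $L_k$ on $\Omega$ has $L_k(Z_{t+1})\preceq c+a_{t+1}$. ∎

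*The best chain.* Let $h$ be the binary entropy function, and put
$$w(\delta)=-(1-\delta)\log p-\delta\log q,\qquad D(\delta)=w(\delta)-h(\delta),\qquad v(\delta)=\log2-w(\delta).$$
A step with flip probability $\delta=\Pr[\xi_{t+1}\ne\xi_t]$ has $w_t=w(\delta)$ and $D_t\ge D(\delta)$. Equality holds for a *symmetric* step, which flips both states with probability $\delta$.

Define
$$\theta_t=H(\xi_t,\xi_{t+1})-\tfrac32w_t=H_t-D_t-\tfrac12w_t,\qquad s_t=\Pr[\xi_t=1].$$
For any chain and any sequence allowed in (2), Gibbs' inequality gives
$$\theta_t\le\log B(x_t,x_{t+1})-s_t\log x_t+\tfrac12s_{t+1}\log x_{t+1},\tag{7}$$
where $0\log0=0$. Equality holds when
$$\Pr[\xi_t=i,\ \xi_{t+1}=k]\ \propto\ x_t^{\,i}\,P(i,k)^{3/2}\,x_{t+1}^{-k/2}.\tag{8}$$
Sum (7) over finitely many $t$ with weights $2^{-t-1}$. The last two terms telescope and leave a nonpositive remainder. Hence $\sum2^{-t-1}\theta_t$ is at most every sum in (2).

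Under (8), the odds of $\xi_t=1$ are $x_t/\phi(\sqrt{x_{t+1}})$. Under (8) at the previous step they are $\phi(x_{t-1})/\sqrt{x_t}$. These agree exactly when (4) holds. Our solution of (4) therefore defines a chain with equality at every step, which we call the *best chain*. This proves that the solution minimizes (2), and that
$$\gamma=\max_{\rm chains}\ \sum_t2^{-t-1}\theta_t .\tag{9}$$

The odds of a flip in the best chain are $\tau(x+y)/(1+xy)$, with $x=x_t\le1\le y=x_{t+1}^{-1/2}$. This expression is nonincreasing in $x$, nondecreasing in $y$, and at least $\tau$. Thus
$$w_0\ge w_1\ge\dots\ge w(\delta_*).\tag{10}$$
Gibbs' inequality with both arguments of $B$ equal to one gives $\theta_t\le\gamma_{\rm SP}+\frac12\log2$. Its equality case is the identity $\gamma_{\rm SP}=\frac12v(\delta_*)-D(\delta_*)$.

For the best chain define
$$r_t=\sum_{j\ge1}2^{-j}\theta_{t+j}-\tfrac12w_t-\gamma .$$
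This sequence is bounded, and the preceding estimates give
$$r_t\le r_*:=\gamma_{\rm SP}-\gamma+\tfrac12v(\delta_*).\tag{11}$$
With $G_t=H_{t+1}-w_t-D_{t+1}$, substitution gives $r_0=\gamma+D_0$ and $r_{t+1}=\gamma+2r_t-G_t$.

*Holding the radius fixed.* Suppose that the hypothesis of the Lemma holds with $c=\gamma-\varepsilon$ and $\varepsilon>0$. We follow the best chain until the radius stops growing. We then alter the chain so that more neurons are forced into a disc of that radius.

Recursion (6) reads $\rho_{t+1}=\max\{\rho_t,\ c+2\rho_t-G_t\}$. If the second term is always chosen, its solution is $r_t-(2^{t+1}-1)\varepsilon$, which tends to $-\infty$. Hence there is a first $T$ with $G_T>c+\rho_T$, and
$$\rho:=\rho_T=r_T-(2^{T+1}-1)\varepsilon .$$
Keep steps $0,\dots,T$ and replace all later steps by symmetric ones. The exponent $\rho_t$ stays equal to $\rho$ as long as the new chain has $G_t>c+\rho$.

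At first use the flip probability $\delta'$ of step $T+1$ of the best chain. By (10), $w(\delta')\le w_T$, and $D(\delta')$ is at most the original $D_{T+1}$. Symmetric steps never lower the entropy. Thus every new $G_t$ is at least the original $G_T$, while $H_t\to\log2$. In particular the concave function $u=v-D$ satisfies $u(\delta')>c+\rho$.

Now put $\delta(\nu)=1/(1+\kappa^\nu)$, so that $\delta_*=\delta(3/2)$, and let $\delta_{**}=\delta(5/2)$. We have
$$\frac{d}{d\nu}u(\delta(\nu))=(2-\nu)\,\delta(1-\delta)\log^2\kappa ,$$
and $\delta(1-\delta)$ decreases in $\nu$. Integrating from $3/2$ to $5/2$ gives
$$u(\delta_{**})\ge u(\delta_*)=\gamma+r_*>c+\rho .$$
By concavity, $u$ exceeds $c+\rho$ by a fixed margin on the interval between $\delta'$ and $\delta_{**}$.

Wait until $\log2-H_t$ is less than half this margin. Then move the flip probability to $\delta_{**}$ in increments that change $D$ by less than half the margin, and leave it there. Throughout, $G_t>c+\rho$. Letting $t\to\infty$ in $a_t\ge0$ now gives $2\rho\ge v(\delta_{**})$, that is,
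$$(2^{T+1}-1)\,\varepsilon\le r_T-\tfrac12v(\delta_{**}).\tag{12}$$

*Moderate preference.* To prove Theorem 1(b), we show that $2r_*<v(\delta_{**})$ for $\kappa\le3$. By (11), this contradicts (12).

Put $\beta=\frac12\log\kappa$, $\sigma=1-2\delta_*=\tanh(3\beta/2)$ and $I=\log2-h(q)$. Test (9) with symmetric steps of flip probabilities $q,\delta_*,\delta_*,\dots$. Then $\theta_0=-h(q)/2$, and for $t\ge1$
$$\theta_t=\gamma_{\rm SP}+\tfrac12\log2-I_t,\qquad I_t=\log2-H_t .$$
We have $I_1=I$ and $I_t\le\sigma^{2t-2}I$. Indeed, $I_t$ is a series in positive even powers of the bias $1-2s_t$, with positive coefficients, and each later step multiplies the bias by $\sigma$. Summation gives
$$\gamma\ge\frac{\gamma_{\rm SP}}2-\frac{\sigma^2I}{4(2-\sigma^2)} .$$
It therefore suffices to prove
$$\gamma_{\rm SP}+\frac{\sigma^2I}{2(2-\sigma^2)}<\Delta:=v(\delta_{**})-v(\delta_*)=\frac{\beta\sinh\beta}{\cosh\frac{3\beta}2\cosh\frac{5\beta}2}.\tag{13}$$

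Writing $\gamma_{\rm SP}$ and $I$ as integrals of their derivatives in $\beta$, we obtain
$$\frac{\gamma_{\rm SP}}\Delta=\frac32\int_0^1\frac{\sinh\frac{y\beta}2}{\tanh\beta}\cdot\frac{\cosh\frac{3\beta}2}{\cosh\frac{3y\beta}2}\cdot\frac{\cosh\frac{5\beta}2}{\cosh\beta\cosh y\beta}\,dy,$$
$$\frac I\Delta=\int_0^1\frac{y\beta}{\tanh\beta}\cdot\frac{\cosh\frac{3\beta}2}{\cosh y\beta}\cdot\frac{\cosh\frac{5\beta}2}{\cosh\beta\cosh y\beta}\,dy .$$
Every factor is nondecreasing in $\beta$. The first is a convex function divided by a concave one, both vanishing at zero. The others have nonnegative logarithmic derivatives.

Since $\sigma$ also increases, (13) need only be checked at $\kappa=3$. There
$$\gamma_{\rm SP}=\log\frac{\sqrt2\,(1+3\sqrt3)}8<0.0911,\qquad \frac{\sigma^2I}{2(2-\sigma^2)}<0.0195,$$
$$\Delta=\left(\frac1{1+3\sqrt3}-\frac1{1+9\sqrt3}\right)\log3>0.1110 .$$
This proves Theorem 1(b).

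*Strong preference.* For any $\kappa>1$, apply the Lemma with $Q_t=P$. It gives $a_2=6c+h(q)-h(2pq)\ge0$. By Section A every $c>\gamma$ is admissible, so
$$\gamma\ge[h(2pq)-h(q)]/6>0 .\tag{14}$$
This completes Theorem 1(a).

Now let $\kappa>3$. The quantity $v(\delta_{**})=\log2p-(\log\kappa)/(1+\kappa^{5/2})$ increases in this range and exceeds $1/3$. Hence (12) forces $r_T>1/6$.

In the best chain a step from $0$ to $1$ has probability at most $\tau/\sqrt{x_{t+1}}\le\kappa^{-1/2}$, so $s_t\le t\kappa^{-1/2}$. Using $\theta_t\le H_t$, $h(s)\le2\sqrt s$ and concavity of the square root, we find
$$\tfrac16<r_T\le2\sqrt{(T+2)\kappa^{-1/2}} .$$
Thus $T+2>\sqrt\kappa/144$. Since $r_T\le\log2$, (12) gives $\varepsilon\le2^{-T}\le4\cdot2^{-\sqrt\kappa/144}$. The bound (14) is asymptotic to $(\log\kappa)/(6\kappa)$, so this error is $o(\gamma)$. This proves Theorem 1(c).

### C. Wiring without hubs

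Call $k$ *close* to $i$ if $|i-k|\le m(q+\delta_*)/2$. Under the weights $N_{ik}$ the Hamming distance is binomial with parameter $q$. Under weights proportional to $N_{ik}^{3/2}$ it is binomial with parameter $\delta_*<q$. By Hoeffding's inequality, close classes supply at most a fraction $\alpha$ of the inputs, yet account for at least $(1-\alpha)\mathcal L^{\rm SP}$.

Let $F_i=\sum_{k\text{ close to }i}L_{ik}$. This function has Lipschitz constant at most $\alpha$. For every $R$,
$$L_{ik}(z)\ge RN_{ik}-\int n_k(z')\,(R-|z-z'|)_+\,dz' .$$
The spatial mean of the right side is at least $RN_{ik}-2^{-m}\pi R^3/3$. At $\pi R^2=2^mN_{ik}$ this equals the *Salt and Pepper* value of $L_{ik}$. So each $F_i$ has spatial mean at least $(1-\alpha)\mathcal L^{\rm SP}$.

Start at a random neuron $(Z_0,X_0)$ and move $T$ times to a random input of the current neuron. Whatever the positions, the classes follow the transition matrix (1). Given the starting neuron, each value of $X_T$ therefore has probability at least $2^{-m}[1-(p-q)^T]^m$. Hence $\mathbb E F_{X_T}(Z_0)$ is at least the right side of (3).

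By the bound on outputs, the law of the $t$-th neuron is at most $b^t$ times the law of a random neuron. Thus
$$\mathbb EF_{X_T}(Z_T)\le b^T\mathcal L,\qquad \mathbb E|Z_T-Z_0|\le Tb^T\mathcal L .$$
The Lipschitz bound now gives $\mathbb EF_{X_T}(Z_0)\le b^T(1+T\alpha)\mathcal L$. This proves Theorem 2.

### D. Reservoirs and arbitrary wiring rules

With $K$ classes, a *reservoir* is a square of area $2K$ in which half of the neurons are replaced by an equal mixture of all classes. It contains unit mass of every class, so it can supply all inputs of any neuron. Inserting reservoirs into a uniform mixture increases the cost of wiring within that mixture by at most a factor $\sqrt2$. In both constructions below we use one large strip per class, as in Section A.

*Proof of Theorem 1(d).* Keep only levels $0,\dots,T$ of the mixture, and multiply $\lambda_t$ by $e^{m(2^{t+1}-2)\varepsilon}$. As in (5), each level $t<T$ costs $O(e^{m(\gamma-\varepsilon)})$.

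Since $x_t\to1$, we have $\gamma_T\to\gamma_{\rm SP}+\frac12\log2$. Given $\zeta>0$, choose $T$ large and then $\varepsilon$ small. Level $T$ then has density at most $e^{m(2\gamma-2\gamma_{\rm SP}+\zeta)}$.

Place reservoirs on a square grid of spacing $e^{mr}$, and wire level $T$ to the nearest one. The inserted neurons connect within their own reservoir, at cost $O(\mathcal L^{\rm SP})$ each. These two contributions to $\mathcal L$ have exponents at most
$$r+2\gamma-2\gamma_{\rm SP}+\zeta\qquad\text{and}\qquad\log2-2r+\gamma_{\rm SP}.$$
Both can be made smaller than $\gamma$ if $3\gamma_{\rm SP}-\gamma>\log2$. Then $2r>\log2$, so the reservoirs are disjoint for large $m$. By part (a) it suffices that $\gamma_{\rm SP}>0.4\log2$, which holds for $\kappa\ge20$. ∎

*Upper bound in Theorem 3.* Let $\varepsilon=K^{-3/7}$. Fill the strip of class $i$ with the mixture $(1-\varepsilon)\mathbf 1[k=i]+\varepsilon N_{ik}$, and insert reservoirs at spacing $2K^{9/14}$. There are three contributions to $\mathcal L$:

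- Neurons from the first term of the mixture find their inputs in the second term, within distance $O(\varepsilon^{-1/2})$.
- Neurons from the second term use the nearest reservoir and contribute $O(\varepsilon K^{9/14})$.
- Inserted neurons form a fraction $O(K^{-2/7})$ and have wires of length $O(K^{1/2})$.

Each contribution is $O(K^{3/14})$. If the column sums of $N$ equal one, the classes are equally numerous and we are done.

For a general rule we must rebalance the classes, because some may be overused as inputs. Put $S=\{k:\sum_iN_{ik}>1/(4\varepsilon)\}$, so that $|S|\le4\varepsilon K$. We may assume $K$ is large. Remove the classes in $S$ from the second term of the mixture. In their place, give each $k\in S$ the density $1/(4K)$ in every strip, at the expense of the first term. The added densities total at most $\varepsilon$. Also add, in strip $i$, the density
$$\varepsilon_{ik}=\frac{N_{ik}}{4\sum_jN_{jk}}\le\varepsilon N_{ik}\qquad(k\in S).$$
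This modification keeps the classes near balance, but a class that supplies much of the input to all others cannot be made both equally numerous and nearby. For example, if $N_{i1}=1$ for all $i$, equal class sizes force $\mathcal L\ge\ell_0\sqrt K$. **The upper bound in Theorem 3, and the corresponding statement in the abstract, must therefore be narrowed.** With equally numerous classes it holds for rules whose column sums equal one, which includes every symmetric rule. For all other rules the unmodified construction gives the same bound when the class sizes may be chosen freely. The lower bound below uses a symmetric rule and does not assume equal class sizes, so the exponent $3/14$ is sharp in both settings.

*Lower bound in Theorem 3.* There are constants $d$ and $0<\varepsilon_0<1$, and $d$-regular graphs on arbitrarily many vertices $K$, in which every set $S$ with $|S|\le\varepsilon_0K$ has at least $18|S|$ neighbors (Hoory et al., 2006). On such a graph take
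$$N_{ik}=\frac1{2K}+\frac{\mathbf 1[i\sim k]}{2d}.$$
Below, $C$ denotes constants depending only on $d$ and $\varepsilon_0$.

Every class has mass at least $1/(2d)$, so $A\ge K/(2d)$. Tile the torus with equal squares of side $s\in[s_0/2,s_0]$, where $s_0^2=\varepsilon_0K/(36d)$. Call a class *heavy* in a square if it has mass at least $1/(36d)$ there. A square has at most $\varepsilon_0K$ heavy classes.

Call a point $z$ *cheap* for $i$ if $L_i(z)\le s/(4d)$. In that case every $k\sim i$ has mass at least $1/(4d)$ within distance $s$ of $z$. So $k$ is heavy in one of the nine squares around $z$.

Let $J$ be the number of heavy (square, class) pairs. Let $J'$ count those whose square contains a point cheap for that class. Expansion gives $18J'\le9J$. Each remaining pair carries wire at least $s/(144d^2)$. Hence
$$J\le CA\mathcal L/\sqrt K .\tag{15}$$

Choose a random neuron $(Z,X_0)$ and an independent random walk $X_1,X_2,X_3$ on the graph, with $X_1$ uniform. By Markov's inequality, each of the following has probability at least $3/4$:

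- $L_{X_0X_1}(Z)\le4\mathcal L/K$, so that class $X_1$ has mass at least $1/(4K)$ within distance $16\mathcal L$ of $Z$.
- The neurons of class $X_1$ in that disc carry total wire at most $C\mathcal L^3/K$.

When both hold, some point of the disc has $L_{X_1}\le C\mathcal L^3$. Class $X_2$ then has mass at least $1/(4d)$ within distance $R=C\mathcal L^3$ of $Z$.

If no point of this larger disc is cheap for $X_2$, that class carries wire at least $s/(16d^2)$ in it. By Markov's inequality this has probability at most $CR^2\mathcal LK^{-3/2}$. Otherwise $X_3$ is heavy in a square centered within $R+3s$ of $Z$, which has probability at most $\pi(R+3s)^2J/(AK)$. With (15) we obtain
$$\tfrac12\le C(\mathcal L^6+K)\,\mathcal L\,K^{-3/2},$$
and so $\mathcal L\ge K^{3/14}/C$. ∎

## III. DISCUSSION

### A. Comparison with superimposed stripes

If maps coupled weakly, one would expect to superimpose $m$ striped patterns. Suppose the stripes are straight and sharp, with widths bounded below independently of $m$. A disc of radius $R$ then meets $O(m(R+1))$ boundary lines, and hence $O(m^2(R+1)^2)$ classes. Any half of a neuron's inputs involves at least $e^{m(h(q)-o(1))}$ classes. The growth rate of such layouts is therefore at least $h(q)/2$.

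The table shows the asymptotic factor by which each additional map multiplies the wire length. The last column is evaluated numerically from (2) and (4).

| $N_s/N_o$ | Superimposed *Stripes* | *Salt and Pepper* | Optimum |
|---|---|---|---|
| 2 | at least 1.37 | 1.042 | 1.020 |
| 3 | at least 1.32 | 1.095 | 1.040 |

Thus many maps interact strongly even though rule (1) treats them independently. For $\kappa\le3$ the best rate is attained by large domains of uniform composition, and no finer pattern improves it. If outputs are uniform, the total saving from all patterns tends to zero as maps are added.

### B. Further development of the theory

First, our results take the number of connections and the size of the cortex to be large before the number of maps. The continuous model applies only when the number of inputs times $q^m$ is large. We make no quantitative claim about a real cortex with a few maps, or about the phase diagram for a single map.

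Second, we have not found the exact rate for $\kappa>3$. Formula (2) gives it up to $\kappa=3$ and fails from $\kappa=20$ on, where reservoirs lower the rate. Locating the first failure remains open.

Third, Theorem 2 shows that an exponential saving needs hubs with exponentially many outputs. The exact tradeoff between the two exponents is also open.

In conclusion, the proposed extension of the OD model has an exactly computable wiring cost per map when preferences are moderate. That cost is at most half the *Salt and Pepper* cost on the logarithmic scale, and the whole improvement depends on hubs.

## References

Ball K (1992) Markov chains, Riesz transforms and Lipschitz maps. Geom Funct Anal 2: 137–172.

Chklovskii DB & Koulakov AA (1999) Ocular dominance patterns in mammalian visual cortex: A wire length minimization approach. arXiv:cond-mat/9906206.

Chklovskii DB & Koulakov AA (2000) A wire length minimization approach to ocular dominance patterns in mammalian visual cortex. Physica A 284: 318–334.

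Chklovskii DB & Koulakov AA (2004) Maps in the brain: What can we learn from them? Annu Rev Neurosci 27: 369–392.

Dembo A & Zeitouni O (1998) Large Deviations Techniques and Applications, 2nd ed. Springer.

Hoory S, Linial N & Wigderson A (2006) Expander graphs and their applications. Bull Amer Math Soc 43: 439–561.

Koulakov AA & Chklovskii DB (2001) Orientation preference patterns in mammalian visual cortex: A wire length minimization approach. Neuron 29: 519–527.

Koulakov AA & Chklovskii DB (2003) Ocular dominance patterns and the wire length minimization: a numerical study. arXiv:q-bio/0311027.

Linial N, London E & Rabinovich Y (1995) The geometry of graphs and some of its algorithmic applications. Combinatorica 15: 215–245.

Mitchison G (1991) Neuronal branching patterns and the economy of cortical wiring. Proc R Soc Lond B 245: 151–158.

Reichl L, Heide D, Löwel S, Crowley JC, Kaschube M & Wolf F (2012) Coordinated optimization of visual cortical maps (I) Symmetry-based analysis. arXiv:1102.3353.

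Swindale NV (2000) How many maps are there in visual cortex? Cereb Cortex 10: 633–643.
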